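# How far must a random walk go to detect the period of its environment?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nearest neighbor random walk on $\mathbb Z$ moves in an environment obtained by repeating a block of $d$ iid values, whose law is uniformly elliptic and nondegenerate. The period $d$ is large and unknown. Until the range of the walk exceeds $d$, the repetition is invisible. We find how many additional sites are needed to detect it. For a transient law, the answer is $(\log d)/I$, where $I$ is a mutual information between two walks. For a recurrent law with finite support, $I$ is replaced by the entropy. For a recurrent law with a density, the answer is of order $(\log d)^{2/3}$ and remains random, its limit being a functional of the three-dimensional Bessel process. A single stopping rule, which does not use the law, has any prescribed bound on its false alarm probability. Unless it stops prematurely, it attains these values and identifies $d$ with probability tending to one. No rule with false alarm probability less than one does asymptotically better, except on a set of periods of density zero.

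**Keywords:** Random walks, random environments, periodicity, sequential detection, Sinai's walk, Bessel process

## 1 Introduction

An observer who follows one trajectory of a random walk in random environment (RWRE) cannot notice that the environment repeats itself before the walk has covered a full period. Our aim is to determine how much further the walk has to go.

Given an environment $\alpha\in(0,1)^{\mathbb Z}$, let $P^\alpha_s$ be the law of the Markov chain $X$ started at $s$, with

$$P^\alpha_s(X_{n+1}=x+1\mid X_n=x)=\alpha(x)=1-P^\alpha_s(X_{n+1}=x-1\mid X_n=x).$$

Set $\rho_x=\{1-\alpha(x)\}/\alpha(x)$, and let $\nu$ be a probability measure on $(0,1)$. We write $\mathbb P_\infty$ for the joint law of the environment and the walk started at $0$ when the $\alpha(x)$ are iid with law $\nu$. We write $\mathbb P_d$ when $\alpha(1),\dots,\alpha(d)$ are iid with law $\nu$ and $\alpha(x+d)=\alpha(x)$ for all $x$. Under $\mathbb P_\infty$, if $\log\rho_0$ is integrable, the walk is recurrent when $\mathbb E\log\rho_0=0$ and transient otherwise (Solomon, 1975). Define

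$$R_n=\max_{i\le n}X_i-\min_{i\le n}X_i,\qquad R_\infty=\infty,\qquad \tau_r=\min\{n:R_n=r\}.$$

By time $\tau_r$, the walk has departed from exactly $r$ consecutive sites. The trajectory up to $\tau_d$ therefore has the same law under $\mathbb P_d$ and $\mathbb P_\infty$. If periodicity is announced at a stopping time $T$, we measure the delay by the *overlap* $R_T-d$.

Rémillard and Vaillancourt (2019) study the estimation of a fixed period as the observation time tends to infinity, and examine their statistics in non-periodic environments. They motivate periodic models by the fact that these approximate stationary ones. The periods in such approximations tend to infinity, which leads to the question studied here. For iid environments, Adelman and Enriquez (2004) show that one trajectory determines $\nu$. Parametric estimators are studied by Comets et al. (2014, 2016) and Falconnet et al. (2014), and nonparametric ones by Diel and Lerasle (2018). We know of no earlier result on the delay in detecting the period of an environment.

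The closest result we know comes from shotgun sequencing. Luria and Weinberger (2025) consider two fragments of an iid sequence of length $n$ on a finite alphabet, read through a known memoryless channel. They show that the shortest detectable overlap is $\log n$ divided by a mutual information. Two of our three answers have this form, although here the noise is created by the walk, is dependent from site to site, and has an unknown law. The third answer, with exponent $2/3$ and a random limit, has no counterpart in their setting.

We first find the growth of the likelihood ratio for a given long period. We then derive a lower bound on the overlap and construct a rule that attains it.

## 2 The likelihood of a long period

### 2.1 The likelihood ratio with $d$ known

For a finite word $w$ with $u$ letters $+$ and $v$ letters $-$, set

$$p_z(w)=z^u(1-z)^v,\qquad m(w)=m_\nu(u,v)=\int p_z(w)\,\nu(dz),\qquad \lambda(w,w')=\frac{m(ww')}{m(w)m(w')},$$

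where $ww'$ is the concatenation. For $1\le K\le\infty$, let $\lambda^K(w,w')$ be the same ratio after each word has been cut to its first $K$ letters. Let $w_x(n)$ be the word of successive steps taken from site $x$ up to time $n$. For $0\le k\le d$, define

$$\Lambda^K_{d,k}=\Lambda^K_{d,k}(\nu)=\prod_{x\in\mathbb Z}\lambda^K\{w_x(\tau_{d+k}),w_{x+d}(\tau_{d+k})\},\qquad \Lambda_{d,k}=\Lambda^\infty_{d,k}.$$

At most $k$ factors differ from $1$. The following result is proven in A.1.

**Proposition 1** *For any $\nu$, the likelihood ratio of $\mathbb P_d$ with respect to $\mathbb P_\infty$, for the trajectory up to $\tau_{d+k}$, is $\Lambda_{d,k}$. Moreover, $\mathbb E_\infty\Lambda^K_{d,k}\le1$ and $\mathbb P_\infty(\max_{k\le d}\Lambda^K_{d,k}\ge y)\le1/y$ for all $K$ and $y>0$.*

### 2.2 Growth of the likelihood ratio

Unless stated otherwise, **$\nu$ is supported in $[c,1-c]$ for some $c>0$ and is not a point mass.** We consider three cases, each with a scale $b_d$ and a limit $\Xi$.

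**(C1) Transient case.** Suppose $\mathbb E\log\rho_0\ne0$. Run two conditionally independent walks from $0$ in the same iid environment. Let $w,w'$ be the finite words of all the steps they take from $0$. Set

$$I=\mathbb E\log\lambda(w,w'),\qquad b_d=\log d,\qquad \Xi=1/I.$$

**(C2) Recurrent case with finite support.** Suppose $\mathbb E\log\rho_0=0$ and $\nu$ has finite support. Set

$$I=-\sum_z\nu\{z\}\log\nu\{z\},\qquad b_d=\log d,\qquad \Xi=1/I.$$

**(C3) Recurrent case with positive dimension.** Suppose $\mathbb E\log\rho_0=0$, the local dimension

$$\gamma(z)=\lim_{r\downarrow0}\frac{\log\nu([z-r,z+r])}{\log r}\in[0,1]$$

exists for $\nu$-almost every $z$, and $\bar\gamma=\int\gamma\,d\nu>0$. Let $\sigma^2=\mathbb E\log^2\rho_0$, and let $Y$ be a three-dimensional Bessel process started at $0$. Set

$$\mathcal A=\int_0^1\Big(Y_t-\min_{t\le u\le1}Y_u\Big)dt,\qquad b_d=(\log d)^{2/3},\qquad \Xi=\Big(\frac{2}{\bar\gamma\sigma\mathcal A}\Big)^{2/3}.$$

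The variable $\mathcal A$ is almost surely positive and is not constant. If $\nu$ has a density, then $\bar\gamma=1$. If $\nu$ is the sum of a discrete part and an absolutely continuous part, then $\bar\gamma$ is the mass of the latter.

Put $L_d=\lfloor\log^2d\rfloor$. The next result is proven in A.2–A.5.

**Proposition 2** *Let $d\to\infty$ and $k=k(d)\to\infty$, with $k\le L_d$.*

*(i) Under (C1) or (C2), for each fixed $1\le K\le\infty$, $k^{-1}\log\Lambda^K_{d,k}$ converges in $\mathbb P_d$-probability to a constant $I_K$. Furthermore, $\lim_{K\to\infty}I_K=I_\infty=I\in(0,\infty)$.*

*(ii) Under (C3), $k^{-3/2}\log\Lambda_{d,k}$ converges in law under $\mathbb P_d$ to $\bar\gamma\sigma\mathcal A/2$. The same holds conditionally on any fixed finite initial path. If $(\log K)/\sqrt k\to\infty$, then $\mathbb P_d(\Lambda^K_{d,k}=\Lambda_{d,k})\to1$.*

**Remark 1** *The exponent $3/2$ has a simple explanation. The sites being repeated lie at the far end of the range, where the walk was turned back by a high point of the potential. Seen from there, the potential descends like $-\sigma Y$. A typical site of the overlap and its copy both receive $N$ visits or more, with $\log N$ of order $\sqrt k$. When $\nu$ has a density, each of the $k$ pairs then contributes about $\frac12\log N$.*

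## 3 Detection with $d$ unknown

### 3.1 A lower bound for all rules

The following theorem is proven in A.6, by a change of measure that is standard in change-point detection (Lai, 1998).

**Theorem 1** *Assume (C1), (C2) or (C3). Let $T$ be a stopping time of the walk, possibly depending on $\nu$, with $\mathbb P_\infty(T<\infty)<1$. There is a set $\mathcal D\subset\mathbb N$ of density one such that, for all $t>0$,*

$$\limsup_{d\to\infty,\ d\in\mathcal D}\mathbb P_d(R_T-d\le tb_d\mid T>\tau_d)\le P(\Xi\le t).$$

**Remark 2** *An exceptional set is unavoidable. Let $a\in(0,1)$, and stop when $\Lambda_{2^j,k}\ge2j^2/a$ for some $j\ge1$ and $k\le 2^j$. By Propositions 1 and 2, the false alarm probability is at most $a$, and the overlap is $o_P(b_d)$ along $d=2^j$, conditionally on $T>\tau_d$.*

### 3.2 An optimal rule with $\nu$ unknown

Fix $a\in(0,1)$. Under $\mathbb P_\infty$, consider the successive steps taken from sites whose current word has $u$ pluses and $v$ minuses. By Adelman and Enriquez (2004, Proposition 4), they are iid, and equal to $+$ with probability

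$$\phi_\nu(u,v)=m_\nu(u+1,v)/m_\nu(u,v).$$

Let $n_d(u,v)\le d$ be the number of these steps up to time $\tau_{\lfloor d/2\rfloor}$, and let $\hat\phi_d(u,v)$ be the proportion of pluses among them. Let $\mathcal C_d$ be the set of probability measures $\nu'$ on $(0,1)$ such that

$$|\phi_{\nu'}(u,v)-\hat\phi_d(u,v)|^2\le\frac{3\log(2d/a)}{n_d(u,v)}\quad\text{whenever }u+v<d\text{ and }n_d(u,v)\ge1.\tag{1}$$

As in Berger and Boos (1994), we use the least favorable member of this confidence set. A candidate $d\ge3$ is *accepted* at time $\tau_{d+k}$, where $1\le k\le L_d$, if

$$\inf_{\nu'\in\mathcal C_d}\Lambda^K_{d,k}(\nu')\ge\frac8a\,K^2d\log^2d\quad\text{for some }K\in\mathbb N.\tag{2}$$

Let $T^*$ be the first time a candidate is accepted, and let $\hat d$ be the smallest candidate accepted at that time. The rule uses only the trajectory and $a$. Its optimality is proven in A.7.

**Theorem 2** *For every probability measure $\nu$ on $(0,1)$, we have $\mathbb P_\infty(T^*<\infty)\le a$, and hence $\mathbb P_d(T^*>\tau_d)\ge1-a$ for all $d$.*

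*If $\nu$ satisfies the assumptions of Section 2.2 with (C1), (C2) or (C3), then under $\mathbb P_d(\,\cdot\mid T^*>\tau_d)$, as $d\to\infty$, we have $\hat d=d$ with probability tending to one, and*

$$\frac{R_{T^*}-d}{b_d}\longrightarrow\Xi\quad\text{in law}.$$

**Example 1** *Let $\nu$ be uniform on an interval. The intervals $[.55,.65]$ and $[.4,.61]$ give the ballistic and sub-ballistic examples of Rémillard and Vaillancourt (2019). Both satisfy (C1), so the optimal overlap is asymptotically a constant multiple of $\log d$. For $[.4,.6]$, it is asymptotically distributed as $\{2\log d/(\sigma\mathcal A)\}^{2/3}$.*

## 4 Conclusion

In the three cases considered, the optimal overlap is known to first order. At that order it does not depend on the false alarm level, and there is no cost for not knowing $\nu$ or for having to name the period. The transition between ballistic and sub-ballistic motion does not change its scale, whereas recurrence with a law of positive dimension does. We have not treated laws that fail to be uniformly elliptic, nor recurrent laws outside (C2) and (C3).

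## A Proofs of the main results

Constants $C$ may depend on $\nu$ and may change from line to line. We attach to each site $x$ an infinite word $\eta_x$, called its *stack*. Given $\alpha$, all letters are independent, and those of $\eta_x$ equal $+$ with probability $\alpha(x)$. The $i$th departure from $x$ follows the $i$th letter of $\eta_x$.

### A.1 Proof of Proposition 1

A path has probability $\prod_xm(w_x)$ under $\mathbb P_\infty$. Under $\mathbb P_d$, the same formula holds after concatenating the words in each residue class modulo $d$. Up to time $\tau_{2d}$, each class contains at most two nonempty words. This gives the likelihood ratio.

Now evaluate the product defining $\Lambda^K$ at every time up to $\tau_{2d}$. A step changes at most one factor, and only if the current word $w$ has fewer than $K$ letters. Under $\mathbb P_\infty$, the next letter is $e$ with probability $m(we)/m(w)$, and

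$$\sum_{e=\pm}\frac{m(we)}{m(w)}\lambda(we,w')=\lambda(w,w').$$

The product is thus a nonnegative martingale started at $1$, and both inequalities follow. ∎

### A.2 The contribution of one pair of sites

Let $z$ have law $\nu$, and let $\eta,\eta'$ be conditionally independent stacks with parameter $z$. Write $\lambda_{n,n'}$ for $\lambda$ evaluated at their first $n$ and $n'$ letters. Part (ii) below is a version of the familiar $\frac12\log n$ asymptotics for Bayes mixtures (Clarke and Barron, 1990).

**Lemma 1** *(i) There is a function $Z\ge0$ of $(z,\eta,\eta')$ such that $P(Z>t)\le Ce^{-t}$ and $|\log\lambda_{n,n'}|\le3Z+12\log(2+n+n')$ for all $n,n'\ge0$.*

*(ii) Under (C3), for every $\epsilon>0$, almost surely,*

$$\sup_{n,n'\ge1}\Big\{\Big|\log\lambda_{n,n'}-\frac{\gamma(z)}2\log(n\wedge n')\Big|-\epsilon\log(n+n')\Big\}<\infty.$$

*Proof.* Let $w$ be the concatenated word, $N=n+n'$, and $Q_{n,n'}=m(w)/p_z(w)$. Then $\lambda_{n,n'}=Q_{n,n'}/(Q_{n,0}Q_{0,n'})$.

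(i) Since $EQ_{n,n'}=1$, we have $P(Q_{n,n'}>y)\le1/y$. Summing over the number of pluses and using Markov's inequality,

$$P(Q_{n,n'}<1/y)\le\sum_{u=0}^N\nu\{z:z^u(1-z)^{N-u}>y\,m_\nu(u,N-u)\}\le(N+1)/y.$$

By a union bound, $Z=\sup_{n,n'}\{|\log Q_{n,n'}|-4\log(N+2)\}^+$ has the required tail.

(ii) Let $\hat z$ be the frequency of pluses in $w$. The law of the iterated logarithm for the two stacks gives $N(\hat z-z)^2=O(\log\log N)$, uniformly over $n+n'=N$. With $h$ denoting the Bernoulli relative entropy,

$$p_y(w)/p_z(w)=\exp[N\{h(\hat z|z)-h(\hat z|y)\}],\qquad 2(\hat z-y)^2\le h(\hat z|y)\le C(\hat z-y)^2$$

for $y\in[c,1-c]$. For large $N$, this ratio is therefore at most $(\log N)^{O(1)}$ everywhere. It is at least $(\log N)^{-O(1)}$ when $|y-z|\le N^{-1/2}$, and at most $e^{-\log^2N}$ when $|y-z|>N^{-1/2}\log N$. Integration against $\nu(dy)$ gives

$$\log Q_{n,n'}=-\tfrac12\gamma(z)\log N+o(\log N).$$

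The claim follows because $\frac12(n\wedge n')\le nn'/N\le n\wedge n'$. ∎

### A.3 The walk seen from the end of its range

Let $E^+=\{X_{\tau_d}>0\}$. All estimates are written on $E^+$. The complement is treated by reflection, which preserves the hypotheses, the rule and $\Xi$. An event holds *with high probability* (whp) if the $\mathbb P_d$-probability that it fails and $E^+$ occurs tends to $0$. Tightness and $O_P$ are understood in the same way.

On $E^+$, we relabel the sites by a translation so that the range at $\tau_d$ is $\{1,\dots,d+1\}$. The starting point receives a label $s\in\{1,\dots,d\}$. Let $H_y$ be the hitting time of $y$, and let $\mathcal E=\{H_1<H_{d+1}<H_0\}$. By stationarity, for every event $B$ expressed in the new labels,

$$\mathbb P_d(E^+\cap B)=\sum_{s=1}^d\mathbb E\,P^\alpha_s(\mathcal E\cap B).\tag{3}$$

Here and below, $\mathbb E$ and $\mathbb P$ refer to the unconditioned periodized environment and its stacks.

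Define the potential by $V(0)=0$ and $V(x)-V(x-1)=\log\rho_x$, and put $\bar V_n=\max_{0\le x\le n}V(x)$. The increments of $V$ are bounded. The edge $(x,x+1)$, which we call edge $x$, has resistance $e^{V(x)}$. The gambler's ruin formula gives

$$q_s:=P_s^\alpha(\mathcal E)=\frac{\sum_{x=s}^de^{V(x)}}{\sum_{x=1}^de^{V(x)}}\cdot\frac1{\sum_{x=0}^de^{V(x)}}.\tag{4}$$

In particular, $q_s\le e^{-\bar V_d}$ and $q_s\le C\sum_{x=s}^de^{V(x)-2\bar V_d}$.

Write $\omega_x=(\alpha(x),\eta_x,\eta_{x+d})$. Under $\mathbb P$, any $d$ consecutive triples $\omega_x$ are iid. From now on, $k\to\infty$ and $k\le L_d$.

**Lemma 2** *Suppose $\mathbb E\log\rho_0=0$.*

*(i) The variables $1/q_s$ and $\bar V_d$ are tight, and $V(d)\le-d^{1/5}$ whp.*

*(ii) If $P^\alpha_s(B_d)\to0$ in probability on $E^+$, then $B_d$ fails whp.*

*(iii) If $B_d$ depends only on $\omega_1,\dots,\omega_k$ and $\mathbb P(B_d)=o(k^{-2})$, then $B_d$ fails whp.*

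*Proof.* We use two standard estimates for centered random walks with finite positive variance (Kozlov, 1976; Aïdékon and Shi, 2014, Section 2). For $u,v\ge0$ and $n\ge1$,

$$\mathbb P(\bar V_n\le u)\le\frac{C(1+u)}{\sqrt n},\qquad \mathbb P(\bar V_n\le u,\ V(n)\ge u-v)\le\frac{C(1+u)(1+v)^2}{n^{3/2}}.\tag{5}$$

They imply that, for $\beta\in\{\frac12,1\}$ and $0\le l<x\le d$,

$$\mathbb E\big[e^{\beta\{V(x)-2\bar V_d\}}\mid\alpha(1),\dots,\alpha(l)\big]\le\frac{C(1+l)}{(x-l)^{3/2}(d-x+1)^{1/2}}.\tag{6}$$

Indeed, split according to the events $\{j-1\le\bar V_d<j,\ j-i\le V(x)<j-i+1\}$, for $i,j\ge1$. On such an event, the exponential is at most $e^{\beta(3-i-j)}$. Apply the second bound of (5) on $[l,x]$ and the first on $[x,d]$. Since $|V(l)|\le Cl$, the conditional probability of the event is at most $Cji^3$ times the right side of (6). Summing over $i,j$ proves (6).

Taking $l=0$ and $\beta=\frac12$, we obtain

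$$\sum_s\mathbb E\,q_s^{1/2}\le C\sum_{x=1}^dx^{-1/2}(d-x+1)^{-1/2}\le C.$$

By (3), $\mathbb P_d(E^+,q_s\le\epsilon)\le C\sqrt\epsilon$. Hence $1/q_s$ is tight, and so is $\bar V_d$. Also, by (5),

$$\mathbb P_d(E^+,V(d)\ge-u)\le d\,\mathbb E[e^{-\bar V_d};V(d)\ge-u]\le C(1+u)^2d^{-1/2}.$$

This proves (i). Part (ii) follows from $P_s^\alpha(B_d\mid\mathcal E)\le P_s^\alpha(B_d)/q_s$.

For (iii), the law of $\alpha(1),\dots,\alpha(k)$ on $E^+$ has density $\sum_s\mathbb E[q_s\mid\alpha(1),\dots,\alpha(k)]$ with respect to $\nu^{\otimes k}$. By (6), and since $x\le(k+1)(x-k)$ for $x>k$, this density is at most

$$Ck^2+Ck\sum_{x=k+1}^dx(x-k)^{-3/2}(d-x+1)^{-1/2}\le Ck^2.$$

Thus $\mathbb E_d[P_s^\alpha(B_d);E^+]\to0$, and (ii) applies. ∎

Under (C1), we assume by reflection that $\mathbb E\log\rho_0<0$. Since $X_n\to+\infty$ under $\mathbb P_\infty$, we then have $\mathbb P_d(E^+)\to1$, and $s$ is tight.

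Set $L=2L_d$. Let $\mathcal N$ be the event that the walk does not visit $L$ between its first visit to $[d-L,\infty)$ and $H_{d+L+1}$.

**Lemma 3** *In all three cases, $\mathcal N$ holds whp.*

*Proof.* The gambler's ruin formula gives $P^\alpha_s(\mathcal N^c)\le\sum_{y=d-L}^{d+L}e^{V(y)-V(L)}$. In the recurrent case this is at most $(2L+1)e^{V(d)+CL}$, and Lemma 2(i)–(ii) applies. In the transient case, the $d$ increments of $V$ after $L$ are iid with negative mean under $\mathbb P$, so the sum tends to $0$ in probability. We conclude by (3) and the tightness of $s$. ∎

On $\mathcal E\cap\mathcal N$, we have $s<d-L$, and $\tau_r=H_{r+1}$ for $d\le r\le d+L$.

We also need the backward recursion of Kesten et al. (1975). For $z>s$, let $w_z^z$ be empty. For $y<z$, let $w_y^z$ be the shortest initial segment of $\eta_y$ whose number of pluses equals $\mathbb I(y\ge s)$ plus the number of minuses in $w^z_{y+1}$. Counting edge crossings shows that $w_y^z=w_y(H_z)$ when $H_z<\infty$. Hence, on $\mathcal E\cap\mathcal N$ and for $d\le r\le d+L$,

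$$w_x(\tau_r)=w_x^{d-L}\quad(1\le x\le L),\qquad w_y(\tau_r)=w_y^{r+1}\quad(d-L<y\le r).\tag{7}$$

### A.4 The potential at the end of the range

Let $V_k(t)=V(kt)/(\sigma\sqrt k)$ for $0\le t\le1$, with linear interpolation. The proof of the next lemma uses the reversal of ladder excursions, an idea due to Tanaka (1989).

**Lemma 4** *Suppose $\mathbb E\log\rho_0=0$. Let $B$ specify a fixed initial path of $n$ steps. If $F$ is bounded and Lipschitz on $C[0,1]$ and $EF(-Y)=0$, then $\mathbb E_d[F(V_k);B\cap E^+]\to0$.*

*Proof.* Only the path up to $\tau_d$ and the environment at its departure sites are involved, so we may work under $\mathbb P_\infty$. By recurrence, deleting the first $n$ steps leaves the labels unchanged with probability tending to one. By the Markov property and a translation, it suffices to show that $\mathbb E_\infty[fF(V_k);E^+]\to0$. Here $0\le f\le1$ depends only on the environment within distance $n$ of the starting point.

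*Step 1: separating the two sides.* In the original coordinates, put

$$S_i=-\sum_{j=1}^i\log\rho_{-j},\qquad S_i'=\sum_{j=0}^i\log\rho_j\qquad(i\ge0).$$

These walks are independent. Up to an additive constant, $V(0),\dots,V(d)$ are $S_{s-1},\dots,S_0,S_0',\dots,S'_{d-s}$.

Add independent standard Gumbel variables $G_i,G_i'$ to $S_i,S_i'$. Given the environment, $e^{-S_i-G_i}$ is exponential with rate $e^{S_i}$, and similarly with primes. Thus (4) is the probability that, among edges $0,\dots,d$, the largest perturbed value is at edge $0$ and the second largest is at an edge $x\ge s$. This event is $\{M(h_s)=s-1\}$, where

$$M(h)=\min\{i:S_i+G_i>h\},\qquad h_s=\max_{i\le d-s}(S_i'+G_i').$$

These events are disjoint, because $M(h_s)$ is nonincreasing in $s$.

For $i\ge k$, let $F_i$ be the value of $F$ at $t\mapsto(S_{i-kt}-S_i)/(\sigma\sqrt k)$, and let $F_i=0$ for $i<k$. The terms $s\le k$ have total mass at most $k\,\mathbb Ee^{-\bar V_d}\to0$. We must therefore show that

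$$\sum_sE[fF_{s-1};M(h_s)=s-1]\to0.$$

Group the values of $s$ into the maximal intervals $J$ on which $h_s$ is constant. These depend only on $(S',G')$. If the second largest value is at edge $x$, the interval containing $s$ contains $[s,s+d-x]$. By (4) and (6), the intervals with at most $\delta d$ elements contribute at most

$$C\sum_{(1-\delta)d<x\le d}x^{-1/2}(d-x+1)^{-1/2}\le C\sqrt\delta+o(1).$$

If $M(h_s)=s-1$ and $h_s<d^{1/3}$, then the first $\lfloor d/2\rfloor$ terms of one of the two perturbed walks are below $d^{1/3}$. This has probability $o(1)$.

At most $1/\delta$ intervals remain. After conditioning on $(S',G')$, it suffices to prove that

$$E[fF_{M(h)};M(h)\in J]\to0,\tag{8}$$

uniformly over $h\ge d^{1/3}$, intervals $J$, and functions $0\le f\le1$ of $S_1,\dots,S_n$.

*Step 2: removing the perturbation.* Let $\theta(h)=\min\{i:S_i>h\}$. By (5) and the Markov property, the expected number of visits to $(u-j-1,u-j]$ before $\theta(u)$ is at most $C(1+j)^3$. Since $P(G_0>t)\le e^{-t}$, it follows that, for $0<b<h$,

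$$P\{M(h)<\theta(h-b)\}\le E\sum_{i<\theta(h-b)}e^{S_i-h}\le Ce^{-b}.$$

Also, $P\{M(h)>\theta(h+b)\}\le P(G_0\le-b)$, and $\theta(h+b)-\theta(h-b)$ is stochastically dominated by $\theta(2b)$. Hence $M(h)-\theta(h)$ is tight.

By Donsker's theorem, $\theta(h)/h^2$ has a continuous limit law. The probability that $\theta(h)$ is within a fixed distance of an endpoint of $J$ therefore tends to $0$ uniformly. Finally, $|F_i-F_j|=O(|i-j|/\sqrt k)$ for $i,j\ge k$. We may thus replace $M(h)$ by $\theta(h)$ in (8).

*Step 3: permuting excursions.* Let $0=t_0<t_1<\cdots$ be the strict ascending ladder epochs of $S$. The excursions $e_j$ between $t_{j-1}$ and $t_j$ are iid, with bounded heights. Write $\theta(h)=t_N$. The expected number of ladder heights in $(h-C,h]$ is bounded, so

$$P(t_N-t_{N-1}>l)\le CP(t_1>l).$$

We may therefore replace $F_{t_N}$ by $F_{t_{N-1}}$.

For large $d$, we have $N\ge h/C>n+k^2+1$. Both $f$ and the event $\{N=j,\ t_N\in J\}$ are invariant under permutations of $e_{n+1},\dots,e_{j-1}$. Moreover, for $j\ge k$, $F_{t_j}$ is a fixed function of $e_{j-k+1},\dots,e_j$. Consequently,

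$$E[fF_{t_{N-1}};t_N\in J]=E\Big[f\,\frac1k\sum_{i=1}^kF_{t_{n+ik}};\ t_N\in J\Big].$$

The summands are iid and bounded, so the absolute value is at most $|EF_{t_k}|+O(k^{-1/2})$.

*Step 4: identifying the limit.* Fix $A>0$ and let $j=\lfloor A\sqrt k\rfloor$. The last $j$ of $k$ excursions have the law of the first $j$. Hence

$$|EF_{t_k}-EF_{t_j}|\le\|F\|_\infty P(t_j<k).$$

By Donsker's theorem and the law of large numbers for ladder heights, the rescaled walk stopped at $t_j$ converges to Brownian motion stopped on hitting $b=AES_{t_1}/\sigma$. By Williams (1974), $b$ minus the time reversal of this stopped motion is distributed as $Y$ up to its last visit to $b$. That time tends to infinity with $A$. Letting $k\to\infty$ and then $A\to\infty$ gives $EF_{t_k}\to EF(-Y)=0$. ∎

### A.5 Proof of Proposition 2

Let $Z_x$ be the variable of Lemma 1 associated with $\omega_x$.

**Case (C1).** By (3), (7) and the tightness of $s$, it suffices to study

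$$\sum_{x=1}^k\log\lambda^K(w_x^{d-L},w_{x+d}^{d+k+1})\tag{9}$$

under $\mathbb P$, for fixed $s$. These words have the joint law of those of two conditionally independent walks in one iid environment. The first starts at $s$ and is stopped at $d-L$. The second starts at $1$ and is stopped at $k+1$.

Let $\zeta_x$ be the corresponding term for the unstopped walks. For $x\ge s$, it is a fixed function of the iid triples at sites $y\ge x$, so $(\zeta_x)_{x\ge s}$ is stationary and ergodic. By Lemma 1, both the stopped and unstopped terms are bounded in absolute value by $3Z_x+12\log(2+\bar N_x)$. Here $\bar N_x$ is the total number of visits of the two walks to $x$.

This bound is stationary for $x\ge s$, and it is integrable. Indeed, the quenched mean of $\bar N_x$ is at most $C\sum_{y\ge x}e^{V(y)-V(x)}$. The sum has a finite moment of any order $\epsilon\le1$ such that $\mathbb E\rho_0^\epsilon<1$.

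The two terms differ only if one of the walks returns to $x$ after hitting $k+1$. The probability of this tends to $0$ as $k-x\to\infty$, so their difference tends to $0$ in $L^1$. The finitely many terms with $x<s$ are negligible. By the ergodic theorem, (9) divided by $k$ converges in probability to $I_K=\mathbb E\log\lambda^K(w,w')$. Dominated convergence gives $I_K\to I<\infty$.

The numbers $U,U'\ge1$ of pluses in $w,w'$ are determined by the stacks at positive sites. Given $(U,U')$, the two words have joint probabilities $m(ww')$ and marginal probabilities $m(w)$ and $m(w')$. Thus $I$ is their conditional mutual information. It is positive because their first letters are correlated, $\nu$ not being a point mass.

**Numbers of visits in the recurrent case.** For $1\le x\le k$, let $N_x,N_x'$ be the numbers of departures from $x$ and $x+d$ up to $\tau_{d+k}$. Put $\Delta_x=\max_{x\le y\le k}V(y)-V(x)$. We claim that

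$$\max_{x\le k}|\log(N_x\wedge N_x')-\Delta_x|=O_P(\log k),\qquad\max_{x\le k}\log(N_x+N_x')=O_P(\sqrt k).\tag{10}$$

By Lemma 3, $\tau_{d+k}$ is whp the exit time from $\{1,\dots,d+k\}$. Under $P^\alpha_s$, given that $y$ is visited before this exit, its number of visits is geometric with mean

$$g(y)=\frac{e^{-V(y-1)}+e^{-V(y)}}{1/r_-+1/r_+},\qquad r_-=\sum_{i=0}^{y-1}e^{V(i)},\quad r_+=\sum_{i=y}^{d+k}e^{V(i)}.$$

It lies outside $[g(y)/k^2,\,k^2g(y)]$ with probability at most $2/k^2$. By Lemma 2(ii), whp this happens at none of the $2k$ sites considered.

For $y=x$, we have $1\le r_-\le ke^{\bar V_d}$ and $r_+\ge e^{V(x)+\Delta_x}$. For $y=x+d$, we have $r_-\ge e^{V(d)}$, and periodicity gives $1\le r_+e^{-V(d)-V(x)-\Delta_x}\le k$. Since $V(x)+\Delta_x\le\bar V_d$, we obtain

$$\Delta_x-\bar V_d-C\le\log g(x)\le-V(x)+\bar V_d+\log k+C,$$

$$\Delta_x-\bar V_d-C\le\log g(x+d)\le\Delta_x+\log k+C.$$

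Lemmas 2(i) and 4 now give (10).

Lemma 4 and its reflected version also show that, conditionally on any fixed initial path,

$$\Big(\frac{\Delta_{\lceil kt\rceil}}{\sigma\sqrt k}\Big)_{0<t\le1}\longrightarrow\Big(Y_t-\min_{t\le u\le1}Y_u\Big)_{0<t\le1}\tag{11}$$

in law for the uniform norm.

**Case (C2).** The limit in (11) is almost surely positive for almost every $t$. For fixed finite $K$, all but $o_P(k)$ sites therefore satisfy $N_x\wedge N_x'\ge K$. Since $\log\lambda^K$ is bounded,

$$\log\Lambda^K_{d,k}=\sum_{x\le k}\log\lambda^K(\eta_x,\eta_{x+d})+o_P(k).$$

Hoeffding's inequality and Lemma 2(iii) give the limit $I_K=E\log\lambda_{K,K}$. This is the mutual information between two conditionally independent samples of size $K$ with common parameter $z$. Each sample determines $z$ with error probability tending to $0$. The data processing inequality then gives $I_K\to I$.

For $K=\infty$, Proposition 1 gives $\mathbb E_d(\Lambda^K_{d,k}/\Lambda_{d,k})\le1$ for every finite $K$. Hence $\log\Lambda_{d,k}\ge kI-o_P(k)$. Conversely, by Bayes' formula, the conditional expectation of $\Lambda_{d,k}\prod_{x\le k}\nu\{\alpha(x)\}$ given the path up to $\tau_{d+k}$ is

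$$\prod_{x\le k}\sum_z\frac{\nu\{z\}p_z(w_x)}{m(w_x)}\cdot\frac{\nu\{z\}p_z(w_{x+d})}{m(w_{x+d})}\le1.$$

Thus $\log\Lambda_{d,k}\le-\sum_{x\le k}\log\nu\{\alpha(x)\}+O_P(1)$. The right side is $kI+o_P(k)$, again by Hoeffding's inequality and Lemma 2(iii).

**Case (C3).** Fix $\epsilon>0$. Call a triple *bad* if the supremum in Lemma 1(ii) exceeds a constant, chosen so that this has probability less than $\epsilon$. By Hoeffding's inequality, Lemma 1(i) and Lemma 2(iii), whp at most $2\epsilon k$ of $\omega_1,\dots,\omega_k$ are bad, and

$$\max_{x\le k}Z_x\le4\log k,\qquad\max_{j\le k}\Big|\sum_{x\le j}\{\gamma(\alpha(x))-\bar\gamma\}\Big|\le k^{2/3}.\tag{12}$$

Apply Lemma 1(i) at the bad sites and Lemma 1(ii) at the others. By (10),

$$\Big|\log\Lambda_{d,k}-\frac12\sum_{x\le k}\gamma(\alpha(x))\Delta_x\Big|\le\epsilon\,O_P(k^{3/2})+o_P(k^{3/2}),$$

where the $O_P$ term does not depend on $\epsilon$.

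The limit in (11) is continuous. Approximating by step functions and using (12), we may replace $\gamma(\alpha(x))$ by $\bar\gamma$ at a cost of $o_P(k^{3/2})$. The convergence now follows from (11), as $\epsilon$ is arbitrary. The assertion about $K$ follows from (10). ∎

### A.6 Proof of Theorem 1

Let $B_d=\{\tau_d<T\le\tau_{d+L_d}\}$. A trajectory belongs to at most $L_D$ of the events $B_d$ with $d\le D$, so $\sum_{d\le D}\mathbb P_\infty(B_d)\le L_D$. Consequently, the set

$$\mathcal D=\{d:\mathbb P_\infty(B_d)\le d^{-1}\log^3d\}\tag{13}$$

omits $O(D/\log D)$ integers of $(D/2,D]$, and so has density one.

Let $k=\lfloor tb_d\rfloor+1$. Put $p=1$ under (C1) or (C2), and $p=3/2$ under (C3). By Proposition 2,

$$\frac{\log\Lambda_{d,k}}{\log d}\longrightarrow(t/\Xi)^p\quad\text{in law},\tag{14}$$

conditionally on $\{T>n\}$, for each fixed $n$. For $d\ge n$, this event differs from $\{T>\tau_d\}$ by an event of $\mathbb P_d$-probability at most $\mathbb P_\infty(n<T<\infty)$, which tends to $0$ as $n\to\infty$. Moreover, $\mathbb P_d(T>\tau_d)\ge\mathbb P_\infty(T=\infty)>0$. Hence (14) also holds conditionally on $\{T>\tau_d\}$.

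If $R_T-d\le tb_d$, then $T\le\tau_{d+k}$. For large $d$ and $\epsilon>0$, Proposition 1 gives

$$\mathbb P_d(\tau_d<T\le\tau_{d+k})\le d^{1-\epsilon}\,\mathbb P_\infty(B_d)+\mathbb P_d(T>\tau_d,\ \Lambda_{d,k}>d^{1-\epsilon}).$$

The first term tends to $0$ along $\mathcal D$. Divide by $\mathbb P_d(T>\tau_d)$, apply (14), and let $\epsilon\downarrow0$. ∎

### A.7 Proof of Theorem 2

**Step 1: false alarms.** Let $\nu$ be arbitrary. Apply Hoeffding's inequality in (1), with a union bound over at most $d^2$ pairs $(u,v)$ and $d$ sample sizes. This gives

$$\mathbb P_\infty(\nu\notin\mathcal C_d)\le2d^3\Big(\frac a{2d}\Big)^6\le\frac a{32d^3}.\tag{15}$$

By Proposition 1, the $\mathbb P_\infty$-probability that candidate $d$ is ever accepted is at most

$$\frac a{32d^3}+\sum_{K\ge1}\frac a{8K^2d\log^2d}\le\frac a{2d\log^2d}.$$

The sum over $d\ge3$ is less than $a$.

Only candidates $d'$ with $|d'-d|\le L_d$ can be accepted during $(\tau_d,\tau_{d+L_d}]$. Thus $\mathbb P_\infty(B_d)=O(1/d)$ for $T^*$, and the set (13) contains all large $d$. The conclusion of Theorem 1 therefore holds for $T^*$ without exceptional periods.

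**Step 2: replacing $\nu$ by its confidence set.** Take $K$ fixed under (C1) or (C2), and $K=\lceil e^{\sqrt{\log d}}\rceil$ under (C3). We show that

$$\sup_{\nu'\in\mathcal C_d}|\log\Lambda^K_{d,k}(\nu')-\log\Lambda^K_{d,k}(\nu)|=o_P(k).\tag{16}$$

The set $\mathcal C_d$ and the counts $n_d$ have the same law under $\mathbb P_d$ and $\mathbb P_\infty$. By (15), whp $\nu\in\mathcal C_d$, and then every $\nu'\in\mathcal C_d$ satisfies

$$|\phi_{\nu'}(u,v)-\phi_\nu(u,v)|^2\le12\log(2d/a)/n_d(u,v)\qquad(u+v<d).\tag{17}$$

Suppose first that $K$ is fixed. At each time $\tau_{2j}$, the walk is at a new site. With conditional probability at least $c^{2(u+v)}$, it immediately makes $u$ two-step round trips to the right and $v$ to the left. The outcome of this trial, and the next departure if it succeeds, occur by time $\tau_{2j+2}$. Hence $n_d(u,v)$ dominates a binomial variable with parameters $\lfloor d/4\rfloor-1$ and $c^{2(u+v)}$. By (17), $m_{\nu'}/m_\nu\to1$ in probability, uniformly over $\nu'\in\mathcal C_d$ and words of length at most $2K$. This gives (16).

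Now assume (C3), and let $D=\lfloor d^{1/4}\rfloor$. We first work under $\mathbb P_\infty$, in the original coordinates. With probability tending to one, the walks $S$ and $S'$ of A.4 both exceed $d^{1/3}$ before index $d/6$. Each attempted crossing between $0$ and $D+1$ is then completed before leaving $[-d/5,d/5]$, except with quenched probability at most $(D+1)e^{CD-d^{1/3}}$. So, with probability tending to one, the sites $1,\dots,D$ are all left at least $2K$ times before $\tau_{\lfloor d/2\rfloor}$.

Put $\pi_\nu(u,v)=\binom{u+v}um_\nu(u,v)$. The number of these sites whose stack begins with $u$ pluses and $v$ minuses, in any order, is binomial with parameters $D$ and $\pi_\nu(u,v)$. By Chernoff's bound, whp $n_d(u,v)\ge d^{1/8}/3$ for all $u+v<2K$ such that $\pi_\nu(u,v)\ge d^{-1/8}$. It follows from (17) that

$$\pi_\nu(u,v)\,|\phi_{\nu'}(u,v)-\phi_\nu(u,v)|\le d^{-1/17}\qquad\text{for all }u+v<2K.$$

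Coupling a $\nu$-stack and a $\nu'$-stack letter by letter gives

$$\max_{u+v\le2K}|\pi_{\nu'}(u,v)-\pi_\nu(u,v)|\le4K^2d^{-1/17}\le d^{-1/18}.$$

Return to the new labels, and consider the words formed from the first $n\le K$ letters of $\eta_x$ and the first $n'\le K$ letters of $\eta_{x+d}$, for $1\le x\le k$. The $\mathbb P$-probability that one of them has $\pi_\nu<d^{-1/20}$ is at most

$$k(K+1)^2(2K+1)d^{-1/20}=o(k^{-2}).$$

By Lemma 2(iii), whp $m_{\nu'}/m_\nu=1+o(1)$ uniformly over $\nu'\in\mathcal C_d$ and all words entering $\Lambda^K_{d,k}$. This proves (16).

**Step 3: the overlap.** Take $k=\lfloor tb_d\rfloor$. With $K$ as in Step 2, the threshold in (2) is $d^{1+o(1)}$. Under (C1) or (C2), if $t>\Xi$, choose $K$ so that $tI_K>1$. Under (C3), note that $(\log K)/\sqrt k\to\infty$. Proposition 2, (16), and the conditioning argument of A.6 give

$$\liminf_{d\to\infty}\mathbb P_d(R_{T^*}-d\le tb_d\mid T^*>\tau_d)\ge P(\Xi<t).$$

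Together with Step 1, this proves the convergence in law. In particular, $T^*\le\tau_{d+L_d}$ whp.

**Step 4: identification.** It remains to show that whp no candidate $d'\ne d$ is accepted at a time $\tau_r$ with $d<r\le d+L_d$. Such a candidate satisfies $d'=d+j$, with $0<|j|\le L_d$ and $1\le r-d'\le L$. All the corresponding sets $\mathcal C_{d'}$ are determined before $\tau_d$, so by (15) they all contain $\nu$ whp. On this event and $\mathcal E\cap\mathcal N$, acceptance implies, by (7), that for some $K$,

$$W:=\prod_{x=1}^{r-d'}\lambda^K(w_x^{d-L},w_{x+j+d}^{r+1})\ge K^2d.$$

Fix $s<d-L$, $j$, $r$ and $K$, and work under $\mathbb P$. Reveal the iid triples $\omega_y$, for $-L<y\le d-L$, in decreasing order of $y$. The factor indexed by $x$ is completed at step $\min(x,x+j)\le L$, and different factors are completed at different steps.

Just before that step, one of its two truncated words, say $w'$, is known, because $j\ne0$. The other is an initial segment of a fresh stack, stopped at a known number of pluses or after $K$ letters. Summing over its possible values $w$, the conditional mean of the factor is

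$$\sum_wm(w)\lambda(w,w')=\frac1{m(w')}\int p_z(w')\sum_wp_z(w)\,\nu(dz)=1.$$

Hence $\mathbb E(W\mid\omega_y,\ L<y\le d-L)=1$.

Define events $\Gamma_s$ as follows. Under (C1), $\Gamma_s$ is the sure event if $s\le\log d$ and is empty otherwise. In the recurrent case,

$$\Gamma_s=\Big\{\max_{L\le y\le d-L}\{V(y)-V(L)\}\le L^2\Big\}.$$

These events depend only on the triples with $L<y\le d-L$. At the actual starting label, $\Gamma_s$ holds whp, by the tightness of $s$ or of $\bar V_d$. By (5), $\sum_s\mathbb P(\Gamma_s)\le CL^2\sqrt d$ in all cases.

There are at most $CL^2$ pairs $(j,r)$. By (3) and the conditional Markov inequality, the probability of accepting a wrong candidate in the window is at most

$$o(1)+CL^2\sum_{K\ge1}\frac1{K^2d}\sum_s\mathbb P(\Gamma_s)\le o(1)+\frac{CL^4}{\sqrt d},$$

which tends to $0$. Since $\mathbb P_d(T^*>\tau_d)\ge1-a$, the proof is complete. ∎
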